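# Short Proofs for Autarky by Scheduling: One Recurrence for the Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Autarky by Scheduling* asks whether non-preemptive jobs with time windows can be powered by a forecast energy supply and a battery alone. Bredereck, Fluschnik, and Heeger classified its complexity in terms of the flexibility $\phi$, the largest number of possible start times of a job. We reprove their classification. The main simplification is that its four algorithmic theorems with a battery all follow from one path recurrence. The recurrence runs in $\phi^{\omega}\cdot\mathrm{poly}$ time when at most $\omega$ windows share a time step. For unit-length jobs of equal energy and equal flexibility, it runs in polynomial time with any battery. It replaces a greedy algorithm that can fail when the battery has losses. The hardness parts use the original reductions, with small changes.

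## 1 Introduction

A household that lives on solar power can react to the weather in two ways: it can shift its tasks, and it can store energy. Bredereck, Fluschnik, and Heeger [3] combine both in the problem *Autarky by Scheduling* (AbS). Storage appears to make the problem awkward to analyze. Moving one job can change all later battery levels, by amounts that depend on the capacity, the loading speed, and two efficiencies. We show that the algorithms need only one property of a battery: more charge now never leads to less charge later.

The main result of [3] is a classification consisting of eleven theorems. Since none of them is singled out, we prove them all. There are $n$ jobs, $\tau$ time steps, $\rho$ distinct release dates, and $\delta$ distinct deadlines. The maximum job length is $\ell$, and $F$ is the forecast. Section 3 gives the remaining notation.

**Main Theorem** ([3]; the original theorem numbers are in brackets).

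- **(a)** AbS is solvable in polynomial time if $\phi=2$, $\rho=n$, and $\ell=1$. [Thm. 5]
- **(b)** The same holds if $\ell=1$, all energies are equal, all flexibilities are equal, and the loading speed equals the capacity. [Thm. 6]
- **(c)** Without battery, AbS is weakly NP-hard even if $\phi=\tau=2$, $\ell=\rho=\delta=1$, and $F$ is constant. [Thm. 7]
- **(d)** With a lossless battery, it is weakly NP-hard even if $\phi=2$ and $\rho=n$. [Thm. 8]
- **(e)** Without battery, it is strongly NP-hard, and W[1]-hard for $\rho+\delta$, even if all energies are $1$ and $F\equiv1$. [Thm. 9]
- **(f)** Without battery, it is strongly NP-hard even if $\ell=1$, $\rho=n$, and $F$ takes two values. [Thm. 10]
- **(g)** Without battery, it is in FPT for $n$. [Thm. 12]
- **(h)** It is in FPT for $\mathrm{cco}+\phi$ and in XP for $\mathrm{cco}$, the largest order of a component of the job graph. [Thm. 13]
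- **(i)** If deleting a set $W$ from the job graph leaves components of order at most $c$, then the instance $I$ is solvable in $O(\phi^{|W|+c}\,\mathrm{poly}(|I|))$ time. [Thm. 14]
- **(j)** Without battery, AbS is strongly NP-hard, and W[1]-hard for $\tau$ and for $\phi$, even if $\ell=\rho=\delta=1$ and $F$ is constant. [Thm. 15]
- **(k)** Without battery and with $\ell=1$, it has no polynomial kernel for $\phi+\mathrm{cco}$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. [Thm. 16]

**Our Contributions.** We replace four separate arguments by one recurrence on a layered graph (Lemma 3) and two choices of the graph (Theorems 4 and 5).

| Part | Proof in [3] | Proof here |
|---|---|---|
| (a) | reduction rule and two coupled tables | Theorem 4 with $\omega\le2$ |
| (b) | greedy algorithm, exchange argument with nested cases | Theorem 5 |
| (h) | enumeration per component, replacement argument | Theorem 4 with $\omega\le\mathrm{cco}$ |
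| (i) | branching on $W$, modified forecast, then (h) | Theorem 4 with $\omega\le\lvert W\rvert+c$ |

The shorter proofs also give more. Part (b) needs no assumption on the battery, and in (i) the set $W$ need not be known. Our proof of (b) also closes a gap in the original one (Remark 6).

For (d), we modify the original reduction so that the battery itself serves as each of two bins. For (g), we use a standard minimality argument. The reductions for (c), (e), (f), (j), and (k) are essentially those of [3]. They were already direct, and we include them for completeness without claiming a simplification.

Separately, we note that AbS is *strongly* NP-hard for $\phi=2$ if job lengths and the forecast are unrestricted (Proposition 8). The Main Theorem does not depend on this.

## 2 Preliminaries

We use the standard notions of parameterized complexity [5]. The Main Theorem needs two external results, both only for lower bounds.

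In *Bin Packing*, we are given positive integers $x_1,\dots,x_n,k,b$. The question is whether the items $x_i$ can be split into $k$ groups, each of sum at most $b$. We may assume that $k\le n$ and that $x_i\le b$ for all $i$.

**Fact 1.** Bin Packing is NP-hard for $k=2$ with binary numbers [11]. With unary numbers, it is NP-hard [9] and W[1]-hard for the parameter $k$ [10].

**Fact 2** ([6]; see [5, Chapter 15]). Let $L$ be a parameterized problem. Suppose that any list $I_1,\dots,I_q$ of instances of some NP-hard problem can be mapped in polynomial time to an instance of $L$ that is a yes-instance exactly if all $I_p$ are, and whose parameter is polynomially bounded in $\max_p|I_p|$. Then $L$ has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

## 3 Model, Problem Definition, and Parameters

**The Model.** We use the model of [3]. An instance $I$ lists a rational forecast $F(t)$ for each step $t\in\{1,\dots,\tau\}$, so $\tau\le|I|$. Each job $J_i=(r_i,d_i,\ell_i,e_i)$, for $1\le i\le n$, has a *window* $[r_i,d_i]$ of steps, an integer length $\ell_i\ge1$, and a rational energy $e_i>0$ per step.

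A *schedule* $\pi$ gives each job a start time $\pi(i)$ in its *seat* $S_i=\{r_i,\dots,d_i-\ell_i+1\}$, which we assume to be nonempty. The job is then *active* at the steps $\pi(i),\dots,\pi(i)+\ell_i-1$. The *load* $E_\pi(t)$ is the sum of $e_i$ over the jobs active at $t$.

The battery has an initial level $b_0$, a capacity $b_c$, and a loading speed $b_\ell$, all nonnegative rationals. It also has rational efficiencies $\lambda_{\rm in},\lambda_{\rm out}\in(0,1]$, and it is *lossless* if both are $1$. Put $\nu(D)=\lambda_{\rm in}D$ for $D\ge0$ and $\nu(D)=D/\lambda_{\rm out}$ for $D<0$. Under load $E$, step $t$ turns the battery level $x$ into

$$f_t(x,E)=\min\bigl\{b_c,\;x+\min\{b_\ell,\ \nu(F(t)-E)\}\bigr\}.$$

Thus $B_\pi(1)=b_0$ and $B_\pi(t+1)=f_t(B_\pi(t),E_\pi(t))$. The schedule is *feasible* if $B_\pi(t)\ge0$ for all $t\le\tau+1$. *Without battery* ($b_0=b_c=0$), this means that $E_\pi(t)\le F(t)$ for all $t$.

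**Problem Definition.** AbS asks whether a given instance has a feasible schedule.

**Further Parameters.** The *flexibility* of $J_i$ is $\phi_i=|S_i|$, and $\phi=\max_i\phi_i\le\tau$. In the *job graph*, two jobs are adjacent if their windows intersect. We add the notation

$$A_t=\{i: r_i\le t\le d_i\},\qquad \omega=\max_t|A_t|.$$

Each $A_t$ is a clique of the job graph, and $A_0=A_{\tau+1}=\emptyset$.

## 4 Related Work

The techniques we use are known. Our contribution is to choose states for which a single argument covers all the battery algorithms of the Main Theorem.

**Scheduling and Complexity.** Dynamic programming over overlapping windows is established for machine minimization [2, 4] and for smart-grid scheduling without storage [13]. Theorem 4 follows this pattern. The procedure for (g) is the serial schedule generation scheme of project scheduling [12], and [3] uses a close variant. Proposition 8 adapts the hardness gadget for *Graph Balancing* [7].

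**Batteries.** Keeping only the best charge for each state is standard in electric-vehicle routing [1]. It also underlies the proofs of (a) and (h) in [3]. The closest precedent for Theorem 5 is due to Schieber, Samineni, and Vahidi [14, Section 2]. They tabulate the best charge by time and number of completed jobs, for unit jobs that share one window and run one at a time. The sorting step in Theorem 5 already appears in [3].

Later work by Fagnon et al. [8] treats a related problem without time windows. We know of no other proof of the classification in [3].

## 5 Polynomial-Time Solvable Cases

A *load graph* for an instance is a directed multigraph with vertex layers $V_0,\dots,V_\tau$, where $V_0$ and $V_\tau$ each have one vertex. Every arc $a$ goes from some $V_{t-1}$ to $V_t$ and carries a load $E_a$, the sum of $e_i$ over some set of jobs. We require that the load sequences of the paths from $V_0$ to $V_\tau$ are exactly the sequences $(E_\pi(1),\dots,E_\pi(\tau))$ of the schedules $\pi$, feasible or not.

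This definition involves neither the forecast nor the battery. Both are handled by the following lemma.

**Lemma 3.** Given a load graph with $m$ vertices and arcs in total, $I$ can be decided in $O(m\cdot\mathrm{poly}(|I|))$ time.

*Proof.* Let $g_t(x,E)$ be $f_t(x,E)$ if this is nonnegative, and $-\infty$ otherwise. In particular, $g_t(-\infty,E)=-\infty$. Like $f_t$, the function $g_t$ is nondecreasing in $x$.

The *charge* of a path starting in $V_0$ is obtained from $b_0$ by applying $g_1,g_2,\dots$ with the loads of its arcs. So $I$ is a yes-instance exactly if some path to $V_\tau$ has nonnegative charge.

Let $\beta(v)$ be the largest charge of a path to $v$, where $\max\emptyset=-\infty$. Then $\beta=b_0$ on $V_0$. A nondecreasing function commutes with finite maxima, so for $v\in V_t$,

$$\beta(v)=\max_{\text{arcs }a=(u,v)} g_t\bigl(\beta(u),E_a\bigr).$$

Evaluating this layer by layer uses each arc once. Every finite value is $b_0$ or $b_c$ plus at most $\tau$ terms of the form $b_\ell$ or $\nu(F(t)-E_a)$. Hence all numbers have polynomial bit length. ∎

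Our first graph records the start times of the jobs whose windows are open.

**Theorem 4.** AbS is solvable in $O(\phi^\omega\cdot\mathrm{poly}(|I|))$ time.

*Proof.* An *assignment* on a set $A$ of jobs picks a start time in $S_i$ for each $i\in A$. Let $V_t$ consist of the assignments on $A_t\cap A_{t+1}$. For each assignment $\sigma$ on $A_t$, add an arc from its restriction in $V_{t-1}$ to its restriction in $V_t$. The load of this arc is the total energy of the jobs that $\sigma$ makes active at $t$.

A path from $V_0$ to $V_\tau$ is a sequence of assignments on $A_1,\dots,A_\tau$ in which consecutive ones agree on their common jobs. Each job lies in $A_t$ for a nonempty interval of values of $t$. Hence these sequences are exactly the restrictions of schedules. The loads match, since only jobs in $A_t$ can be active at $t$.

Each layer has at most $\phi^\omega$ vertices and at most $\phi^\omega$ incoming arcs. Apply Lemma 3. ∎

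*Proof of (a).* Windows have at most two steps, so every job in $A_t$ is released at $t-1$ or at $t$. The release dates are distinct, so $\omega\le2$. ∎

Our second graph records only how many jobs are done.

**Theorem 5.** For every battery, AbS is solvable in polynomial time if all jobs have length one and the same energy $e$, and they can be numbered so that $r_1\le\dots\le r_n$ and $d_1\le\dots\le d_n$.

*Proof.* Suppose that a schedule has $\pi(i)>\pi(i+1)$. Then

$$r_i\le r_{i+1}\le\pi(i+1)<\pi(i)\le d_i\le d_{i+1}.$$

So the two jobs can trade places, and no load changes. Hence every load sequence of a schedule is attained by a sorted schedule, one with $\pi(1)\le\dots\le\pi(n)$.

Let $V_0=\{0\}$ and $V_\tau=\{n\}$, and let every other layer be a copy of $\{0,\dots,n\}$. Join $j\in V_{t-1}$ to $j'\in V_t$ if $j\le j'$ and $\{j+1,\dots,j'\}\subseteq A_t$. This arc stands for running exactly these jobs at step $t$, and its load is $(j'-j)e$.

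The paths from $V_0$ to $V_\tau$ are the sorted schedules, and the graph has size $O(\tau n^2)$. Apply Lemma 3. ∎

*Proof of (b).* Here $d_i=r_i+\phi-1$, so sorting the release dates also sorts the deadlines. ∎

**Remark 6.** The proof of (b) in [3] runs each job as early as the available energy permits. This can fail when the battery has losses. Take

$$F=(0,1,0,0),\quad J_1=(1,2,1,1),\quad J_2=(3,4,1,1),$$

with $b_0=b_c=b_\ell=\lambda_{\rm out}=1$ and $\lambda_{\rm in}=1/2$. All assumptions of (b) hold. The greedy algorithm runs $J_1$ at step 1. The battery then recovers only to $1/2$, so $J_2$ cannot run. Yet running the jobs at steps 2 and 3 is feasible.

## 6 Hardness Results

Given a Bin Packing instance, its *basic instance* [3] has no battery, $\tau=k$, $F\equiv b$, and the jobs $J_i=(1,k,1,x_i)$. Running $J_i$ at step $t$ means putting item $i$ into bin $t$, and $E_\pi(t)$ is the content of that bin. This gives the following.

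**Observation 7.** The feasible schedules of the basic instance are exactly the valid packings.

### 6.1 Weak Hardness for Flexibility Two

*Proof of (c).* Take the basic instance with $k=2$ and apply Fact 1. ∎

With distinct release dates, two successive fillings of the battery serve as the two bins.

*Proof of (d).* Given a Bin Packing instance with $k=2$, take a lossless battery with $b_0=b_c=b_\ell=b$. Let $\tau=n+2$ and $J_i=(i,\,n+2,\,n+2-i,\,x_i)$. Then $\rho=n$, and $J_i$ runs either *early*, on $[i,n+1]$, or *late*, on $[i+1,n+2]$. Set

$$F(t)=\sum_{i<t}x_i\ \ (t\le n),\qquad F(n+1)=b+\sum_{i=1}^n x_i,\qquad F(n+2)=0.$$

A step $t\le n$ draws $x_t$ from the battery if $J_t$ is early, and leaves the level unchanged otherwise. Step $n+1$ has surplus $b$, so it refills the battery from any nonnegative level. Step $n+2$ draws the total energy of the late jobs. Thus a schedule is feasible exactly if the early items and the late items each sum to at most $b$. ∎

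### 6.2 Strong Hardness

For the next two proofs, the Bin Packing instance is given in unary.

*Proof of (e).* Let $\tau=k(b+1)$ and $F\equiv1$, without battery. Create a job $(1,\tau,x_i,1)$ for each item and a fixed job $(t,t,1,1)$ for each $t\in\{b+1,2(b+1),\dots,k(b+1)\}$.

A schedule is feasible exactly if no two jobs overlap. The fixed jobs leave $k$ gaps of $b$ steps each, and a set of jobs fits into a gap exactly if its lengths sum to at most $b$. Finally, $\rho+\delta\le2k+2$, so both claims follow from Fact 1. ∎

The construction in [3] omits the last fixed job, which leaves the last gap one step too long.

*Proof of (f).* Put $n$ steps with forecast $0$ in front of the basic instance, and give $J_i$ the window $[i,n+k]$. No job can run in the new steps, so Observation 7 still applies. ∎

The conclusion of [3] asks whether the boundary between weak and strong hardness is substantial. It also asks about combining $\phi$ with the number of distinct energies. The following addition addresses both questions.

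**Proposition 8.** With unrestricted job lengths and forecast, AbS without battery is strongly NP-hard even if every job has flexibility two and at most two distinct energies occur.

*Proof.* For steps $u<v$, call the job $(u,v,v-u,w)$ a *link* of weight $w$. It has flexibility two. It is active at all steps strictly between $u$ and $v$, and at exactly one of $u$ and $v$, which it *picks*.

We reduce from Satisfiability [9], with $m$ nonempty clauses. Create one step for each literal and one for each clause, in any order. Link the two literals of each variable with weight $m$. Link each clause to each of its literals with weight $1$.

Give each literal the allowance $m$ and each clause $C$ the allowance $|C|-1$. Let $F(t)$ be the allowance of $t$ plus the total weight of the links with $u<t<v$. All numbers are polynomially bounded. A schedule is feasible exactly if the weight picking each step is at most its allowance.

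Given a feasible schedule, declare false the literals picked by the variable links. Every clause has a link that picks a literal. That literal is true, since the allowance of a false literal is already used up.

Conversely, given a satisfying assignment, let the variable links pick the false literals. Let each clause link pick its literal if that literal is true, and its clause otherwise. This respects all allowances. ∎

## 7 Parameterized Complexity

### 7.1 FPT Results

*Proof of (h) and (i).* The clique $A_t$ lies in one component of the job graph, so $\omega\le\mathrm{cco}$. Likewise, $A_t\setminus W$ lies in one component after $W$ is deleted, so $\omega\le|W|+c$. Apply Theorem 4. Membership in XP follows from $\phi\le|I|$. ∎

*Proof of (g).* Try all $n!$ orders of the jobs. For each order, place the jobs one by one. Give each job the earliest start in its seat that is *admissible*, meaning that the load of the jobs placed so far, including this one, nowhere exceeds $F$. Accept if some order places all jobs. The resulting schedule is then feasible.

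Conversely, let $\pi$ be a feasible schedule minimizing $\sum_i\pi(i)$, with the jobs numbered so that $\pi(1)\le\dots\le\pi(n)$. We show that this order produces $\pi$. Suppose that $J_1,\dots,J_{i-1}$ have been placed as in $\pi$. Then $\pi(i)$ is admissible for $J_i$.

If some $s<\pi(i)$ were admissible, we could move $J_i$ to $s$ in $\pi$. Before step $\pi(i)$, only $J_1,\dots,J_i$ can be active, so the load stays within $F$. From step $\pi(i)$ on, the load does not increase. This contradicts the minimality of $\pi$. ∎

### 7.2 W-hardness and Kernelization Lower Bounds

*Proof of (j).* The basic instance has $\tau=\phi=k$. Apply Observation 7 and the unary case of Fact 1. ∎

*Proof of (k).* Given $q$ Bin Packing instances with two bins each, put the basic instance of the $p$-th one on the steps $2p-1$ and $2p$. There is no battery and the windows of different blocks are disjoint. So the result is a yes-instance exactly if all $q$ inputs are. Here $\ell=1$, $\phi=2$, and $\mathrm{cco}$ is the largest number of items in one input. Apply Fact 2. ∎

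This completes the proof of the Main Theorem.

## 8 Conclusion

In all four tractable cases with a battery, the load sequences of the schedules are the paths of a small layered graph. Once this graph is known, monotonicity of the battery update gives the algorithm. Theorems 4 and 5 therefore also hold with a limit on the discharge rate: delete the arcs that violate it. Whether AbS with a battery is in FPT for $n$ alone, as asked in [3], is not settled here.
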